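# Rank versus residual in algebraic Riccati equations with many unstable modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the residual of a continuous-time algebraic Riccati equation can be made by a positive semi-definite matrix of rank $r$, when the state matrix $A$ has many more than $r$ unstable eigenvalues. For diagonalizable $A$ with separated unstable eigenvalues we prove an explicit lower bound, valid for every such matrix. Suppose further that the eigenvalues and modal weights are evenly spread and a fixed fraction of the modes is unstable. Then the relative residual in the nuclear norm is at least of order $(1+\kappa)^{-2}$, where $\kappa=\|B\|_F\|C\|_F/\|A\|$, for all ranks up to half the number of those modes. If $\kappa$ is large and $CB$ has full row rank with singular values comparable to $\|B\|_F\|C\|_F$, the Toeplitz-structured (equivalently, RADI) iteration reaches this order in as many steps as there are outputs. For $A\succeq0$ and $C=B^H$ with $m$ inputs, we determine, within a factor $21m$, the optimal trade-off between rank and the trace of the positive part of the residual, over complex matrices and for penalties per unit rank up to $\sigma_m(B)^2$. For bounded families of such systems with converging spectral measures, the limiting floor vanishes exactly when the limiting measure is singular.

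## 1 Introduction

Let $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times m}$ and $C\in\mathbb C^{l\times n}$, typically with $m,l\ll n$. We study the continuous-time algebraic Riccati equation (CARE)
$$\mathscr C(X):=A^HX+XA-XBB^HX+C^HC=0. \tag{1.1}$$
For a stabilizable and detectable system it has exactly one solution $X_\star\succeq0$, and $A-BB^HX_\star$ is stable. Large-scale solvers return a matrix $X\succeq0$ of low rank, which is judged by
$$\operatorname{NRes}(X)=\|\mathscr C(X)\|_F/\|C^HC\|_F.$$

Guo and Liang [6] proved that iterates of the form $X_t=V_t^H(I+T_tT_t^H)^{-1}V_t$, with $T_t$ block-Toeplitz, converge to $X_\star$ even if $A$ is unstable. In exact arithmetic their FFT-based Toeplitz-structured approximation (FTA) produces iterates of the RADI recursion [3]. Starting from $X_0=0$ and $C_0=C$, with shifts $\gamma_t>0$, this recursion reads
$$\begin{aligned}W_t&=C_t(A-BB^HX_t-\gamma_tI)^{-1},& N_t&=(I+W_tBB^HW_t^H)^{-1},\\ X_{t+1}&=X_t+2\gamma_tW_t^HN_tW_t,& C_{t+1}&=C_t+2\gamma_tN_tW_t.\end{aligned}\tag{1.2}$$
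One has $X_t\succeq0$, $\operatorname{rank}X_t\le tl$ and $\mathscr C(X_t)=C_t^HC_t$; see [3, Proposition 1] and [6, Section 4].

One experiment in [6], called Lung2$+$, is puzzling. There $A$ is anti-stable of order $109460$, the matrices $B,C$ are random, and FTA is reported to give a good approximation as measured by NRes. Yet $X_\star$ is nonsingular for anti-stable $A$, and its feedback must move all $n$ eigenvalues across the imaginary axis. This suggests the following question.

> *How small can the residual of a matrix $X\succeq0$ of rank $r$ be, if $A$ has many more than $r$ unstable eigenvalues?*

The closest earlier work falls into three groups:

1. upper bounds, such as convergence for stable $A$ [12] and singular value decay for the solution or its off-diagonal blocks [2, 11], together with numerical minimization of the residual at fixed rank [13];
2. error bounds in terms of the residual [9], which are local, since a small residual alone need not imply a small error [16];
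3. results on the ill-conditioning of moving many eigenvalues with few inputs [7].

To our knowledge, none of them gives a lower bound for the residual that persists as both $r$ and $n$ grow. Such a bound does not follow from the singular values of $X_\star$, because a matrix with a small residual may be far from $X_\star$.

Write $R_+$ for the positive part of a Hermitian matrix $R$, and define
$$\varepsilon_r=\inf\{\operatorname{tr}\mathscr C(X)_+:\ X\in\mathbb C^{n\times n},\ X\succeq0,\ \operatorname{rank}X\le r\}.$$
This is the least violation of the Riccati inequality $\mathscr C(X)\preceq0$ at rank $r$. No bound on $\|X\|$ is imposed. A lower bound for $\varepsilon_r$ also bounds the nuclear norm of the residual, whatever algorithm produced $X$. The residuals in (1.2) are semi-definite of rank at most $l$, so
$$\frac{\varepsilon_{tl}}{\sqrt l\,\|C\|_F^2}\le\operatorname{NRes}(X_t)\le\sqrt l\,\frac{\operatorname{tr}\mathscr C(X_t)}{\|C\|_F^2}.\tag{1.3}$$

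We first show, for arbitrary $A,B,C$, that every $X\succeq0$ of rank $r$ yields a rational function of degree at most $r$ that approximates the transfer function in the right half-plane, with an error controlled by the residual (Theorem 3.1). Such a function cannot follow many unstable poles. This has two consequences.

* For diagonalizable $A$ with separated unstable eigenvalues, $\varepsilon_r$ has an explicit lower bound (Theorem 3.2). For evenly spread eigenvalues and modal weights with $\nu\asymp n$ unstable modes, it gives $\varepsilon_r\gtrsim\|C\|_F^2(1+\kappa)^{-2}$ for all $r\le\nu/2$ (Theorem 3.3). If $\kappa$ is large and $\sigma_l(CB)\asymp\|B\|_F\|C\|_F$, then $l$ steps of (1.2) attain this order (Theorem 3.4).
* For $A\succeq0$ and $C=B^H$, no separation is needed. An explicit integral $J(\eta)$, built from the transfer function, satisfies
$$\tfrac13J(\eta)\le\min_r(\varepsilon_r+r\eta)\le7m\,J(\eta),\qquad0<\eta\le\sigma_m(B)^2$$
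(Theorem 4.2). In the large-scale limit of bounded families, a positive floor is equivalent to the presence of absolutely continuous spectrum (Theorem 4.3).

Section 2 states two auxiliary lemmas, which are proved in Appendix A. Section 3 treats general systems and Section 4 symmetric ones. Section 5 gives two examples in which a single step produces a tiny residual and leaves $n-1$ eigenvalues unstable. Section 6 concludes.

**Notation.** The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\sigma_j(\cdot)$ is the $j$th largest singular value. We assume $B,C\ne0$ and put
$$G(s)=C(sI-A)^{-1}B,\qquad\kappa=\|B\|_F\|C\|_F/\|A\|.$$
For Hermitian $R$ we use the standard facts
$$\operatorname{tr}R_+=\min\{\|E\|_F^2:R\preceq E^HE\}=\max\{\operatorname{tr}(PR):P\text{ an orthogonal projector}\}.\tag{1.4}$$
Stabilizability and detectability are not needed below.

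## 2 Preliminary

Near its poles, a transfer function is best described by its graph. For $M\in\mathbb C^{l\times m}$, let $P_M$ be the orthogonal projector onto the range of $\begin{bmatrix}M\\ I\end{bmatrix}$. Direct calculation gives
$$P_M=\begin{bmatrix}I&0\\0&0\end{bmatrix}+\begin{bmatrix}-I&M\\M^H&I\end{bmatrix}^{-1},\qquad\|P_M-P_N\|_F^2=2\|(I-P_N)P_M\|_F^2.\tag{2.1}$$

For $\eta>0$, let $p_\eta(\xi)=\eta/(\pi(\xi^2+\eta^2))$ be the Poisson kernel, so that $p_\eta*p_\eta=p_{2\eta}$. For a matrix function $f$ on an interval $\Omega\subseteq\mathbb R$, define the seminorm
$$[f]_\Omega^2=\frac12\int_\Omega\int_\Omega p_{2\eta}(\xi-\xi')\,\|f(\xi)-f(\xi')\|_F^2\,d\xi\,d\xi'.$$

**Lemma 2.1.**

1. For $f\in L^2(\mathbb R)$ one has $[f]_{\mathbb R}^2=\|f\|_{L^2}^2-\|p_\eta*f\|_{L^2}^2$. For $f\in L^2(\Omega)$ one has $[f]_\Omega\le\|f\|_{L^2(\Omega)}$.
2. If $\widehat G(s)=\widehat C(sI-\widehat A)^{-1}\widehat B$ with $\widehat A$ of order at most $r$, then $[P_{\widehat G}]_{\mathbb R}^2\le2\pi r\eta$.

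**Lemma 2.2.** Let $\lambda_1,\dots,\lambda_n\in\mathbb C$ have mutual distances at least $\delta>0$, and let $|s_j-\lambda_j|\le\delta/4$. The matrix with entries
$$H_{ji}=\frac{\delta}{s_j-\lambda_i}\quad(i\ne j),\qquad H_{jj}=0\tag{2.2}$$
satisfies $\|H\|\le8\sqrt n$. If all $\lambda_i$ are real, then $\|H\|\le9/2$.

## 3 General systems

### 3.1 In the transfer function view

Let $X=X^H$ and $K=B^HX$. Completing the square gives, for all $x$ and $u$,
$$2\Re\,x^HX(Ax+Bu)+\|Cx\|^2+\|u\|^2=x^H\mathscr C(X)x+\|u+Kx\|^2.\tag{3.1}$$
We apply to this identity the "lurking isometry" argument of interpolation theory [1], keeping track of the rank.

**Theorem 3.1.** Let $X\succeq0$, $\operatorname{rank}X\le r$ and $\mathscr C(X)\preceq E^HE$. There is a rational matrix function $\Phi$, analytic with $\|\Phi(s)\|\le1$ for $\Re s>0$, that has the following properties.

1. If $\Re s>0$ and $(sI-A)x=Bu$, then
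$$\begin{bmatrix}Cx\\u\end{bmatrix}=\begin{bmatrix}\Phi_{11}(s)&\Phi_{12}(s)\\\Phi_{21}(s)&\Phi_{22}(s)\end{bmatrix}\begin{bmatrix}u+Kx\\Ex\end{bmatrix}.\tag{3.2}$$
2. The function $\det\Phi_{21}$ has at most $r$ zeros in $\Re s>0$.
3. The function $\widehat G=\Phi_{11}\Phi_{21}^{-1}$ is strictly proper and has a realization of order at most $r$. For all but finitely many $s$ with $\Re s>0$,
$$\|P_{G(s)}-P_{\widehat G(s)}\|_F^2\le2\,\big\|E(sI-A)^{-1}B\,(I+G(s)^HG(s))^{-1/2}\big\|_F^2.\tag{3.3}$$

*Proof.* Write $X=Z^HZ$ with $Z\in\mathbb C^{r\times n}$. To each pair $(x,u)$ attach the vectors
$$w_\pm=\frac{Z(Ax+Bu\pm x)}{\sqrt2},\qquad f=\begin{bmatrix}Cx\\u\end{bmatrix},\qquad g=\begin{bmatrix}u+Kx\\Ex\end{bmatrix}.$$
By (3.1),
$$\|w_+\|^2+\|f\|^2\le\|w_-\|^2+\|g\|^2.\tag{3.4}$$
Hence $(w_-,g)\mapsto(w_+,f)$ is a well-defined linear contraction on a subspace. Extending it by zero on the orthogonal complement gives a contraction $\Gamma=[\Gamma_{ij}]_{i,j=1}^2$. Put
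$$\zeta=\frac{s-1}{s+1},\qquad\Phi(s)=\Gamma_{22}+\zeta\Gamma_{21}(I-\zeta\Gamma_{11})^{-1}\Gamma_{12}.$$
This function is analytic for $\Re s>0$, where $|\zeta|<1$. For an arbitrary vector $g$, let $w=(I-\zeta\Gamma_{11})^{-1}\Gamma_{12}g$. Then $\Gamma$ maps $(\zeta w,g)$ to $(w,\Phi(s)g)$, which shows $\|\Phi(s)\|\le1$. If $Ax+Bu=sx$, then $w_-=\zeta w_+$, and eliminating $w_+$ gives (3.2).

Take $x=(sI-A)^{-1}Bu$ in (3.2) and let $s\to+\infty$. Since $x\to0$ and $\Phi$ is bounded, we get $\Phi_{11}(\infty)=0$ and $\Phi_{21}(\infty)=I$. By the Schur complement formula, $\det(I-\zeta\Gamma_{11})\det\Phi_{21}$ is a polynomial in $\zeta$ of degree at most $r$. It is not identically zero, so item 2 follows.

A Möbius change of variable preserves the McMillan degree. The first block column of $\Phi$ therefore has a realization
$$\Phi_{11}=F_1(sI-A_0)^{-1}B_0,\qquad\Phi_{21}=I+F_2(sI-A_0)^{-1}B_0$$
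of order at most $r$. It follows that $\widehat G=F_1(sI-A_0+B_0F_2)^{-1}B_0$. The projector $I-P_{\widehat G}$ annihilates this block column, so (3.2) gives
$$(I-P_{\widehat G})\begin{bmatrix}G\\I\end{bmatrix}=(I-P_{\widehat G})\begin{bmatrix}\Phi_{12}\\\Phi_{22}\end{bmatrix}E(sI-A)^{-1}B.$$
Multiplying on the right by $(I+G^HG)^{-1/2}$ and using (2.1) yields (3.3). ∎

### 3.2 The residual floor

In this subsection
$$A=S\operatorname{diag}(\lambda_1,\dots,\lambda_n)S^{-1},\qquad\|S\|\le1.$$
The norm condition is only a scaling. Let $v_i$ be the $i$th column of $S$, let $b_i$ be the $i$th row of $S^{-1}B$, and put $c_i=Cv_i$.

**Theorem 3.2.** Let $\delta>0$. Suppose that for $j=1,\dots,\nu$,
$$\Re\lambda_j>\delta/4\qquad\text{and}\qquad|\lambda_j-\lambda_i|\ge\delta\quad\text{for all }i\ne j.$$
Number these modes so that $\|c_1\|\ge\dots\ge\|c_\nu\|$. Let $b\ge\max_{i\le n}\|b_i\|$. Let $\omega$ bound the norms of the $\nu\times n$ matrices (2.2) for all choices $|s_j-\lambda_j|\le\delta/4$. Then for $0\le r<\nu$,
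$$\sqrt{\varepsilon_r}\ \ge\ \frac{\|c_{r+1}\|+\dots+\|c_\nu\|}{\sqrt{\nu-r}+(2\omega+4)\,b\,\|C\|_F/\delta}.\tag{3.5}$$

*Proof.* Take $X,E,\Phi$ as in Theorem 3.1. Put $q=b/\delta$, $e_i=Ev_i$, and
$$\mathbb D_j=\{s:|s-\lambda_j|\le\delta/4\},\qquad R_j(s)=\sum_{i\ne j}\frac{v_ib_i}{s-\lambda_i},$$
$$\theta_j=\max_{s\in\mathbb D_j}\|ER_j(s)\|,\qquad h_j=\max_{s\in\mathbb D_j}\|CR_j(s)\|.$$
Since $\|S\|\le1$, we have $\sum\|e_i\|^2\le\|E\|_F^2$ and $\sum\|c_i\|^2\le\|C\|_F^2$.

Choose points $s_j$ at which $\theta_j$ is attained. Then $ER_j(s_j)=\delta^{-1}\sum_iH_{ji}e_ib_i$. Apply $\|H\|\le\omega$ to each matrix entry and sum over the entries. The same argument applies to $C$, and we obtain
$$\sum_{j\le\nu}\theta_j^2\le\omega^2q^2\|E\|_F^2,\qquad\sum_{j\le\nu}h_j^2\le\omega^2q^2\|C\|_F^2.\tag{3.6}$$

The discs $\mathbb D_1,\dots,\mathbb D_\nu$ are disjoint and lie in $\Re s>0$. So there is a set $\mathbb J$ of $\nu-r$ indices whose discs contain no zero of $\det\Phi_{21}$. We claim that
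$$\|c_j\|\le(\theta_j+4q\|e_j\|)\|c_j\|+\sqrt{1+h_j^2}\,\|e_j\|,\qquad j\in\mathbb J.\tag{3.7}$$

This is trivial if $\theta_j+4q\|e_j\|>1$, so assume the opposite. For $\|u\|\le1/(4q)$ define
$$s(u)=\lambda_j+b_ju\in\mathbb D_j,\qquad x(u)=v_j+R_j(s(u))u.$$
Then $(s(u)I-A)x(u)=\sum_iv_ib_iu=Bu$. The continuous map $u\mapsto\Phi_{22}(s(u))Ex(u)$ sends this ball into itself, because its values have norm at most $\|e_j\|+\theta_j/(4q)\le1/(4q)$. By Brouwer's theorem it has a fixed point $u$.

Write $s=s(u)$ and $x=x(u)$. The second row of (3.2) now reads $\Phi_{21}(s)(u+Kx)=0$, so $u+Kx=0$. Hence $\rho=(\|Cx\|^2+\|u\|^2)^{1/2}$ satisfies
$$\rho\le\|Ex\|\le\|e_j\|+\theta_j\rho.$$
On the other hand, $\|c_j\|\le\|Cx\|+h_j\|u\|\le\sqrt{1+h_j^2}\,\rho$. Together these give $(1-\theta_j)\|c_j\|\le\sqrt{1+h_j^2}\,\|e_j\|$, which implies (3.7).

Sum (3.7) over $\mathbb J$. The Cauchy–Schwarz inequality and (3.6) give
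$$\sum_{j\in\mathbb J}\|c_j\|\le\Big((\omega+4)q\|C\|_F+\sqrt{\nu-r}+\omega q\|C\|_F\Big)\|E\|_F.$$
The left side is at least the numerator in (3.5). Taking the infimum over $X$ and $E$, with (1.4), completes the proof. ∎

The bound does not deteriorate with $n$ when the system is evenly spread in the following sense.

**Theorem 3.3.** Suppose that for some $\chi\ge1$:

1. the eigenvalues have mutual distances at least $\delta>0$, where either they are real and $\delta\ge\|A\|/(\chi n)$, or $\delta\ge\|A\|/(\chi\sqrt n)$;
2. $\Re\lambda_j>\delta/4$ for $j\le\nu$, where $\nu\ge n/\chi$;
3. $\|b_i\|^2\le\chi\|B\|_F^2/n$ for all $i$, and $\|c_j\|^2\ge\|C\|_F^2/(\chi n)$ for $j\le\nu$.

Then
$$\frac{\varepsilon_r}{\|C\|_F^2}\ge\frac1{1600\,\chi^6\,(1+\kappa)^2}\qquad\text{for all }r\le\nu/2.$$

*Proof.* In both cases Lemma 2.2 allows a choice of $\omega$ with $(2\omega+4)/\delta\le20\chi n/\|A\|$. Take $b=\sqrt{\chi/n}\,\|B\|_F$. The numerator in (3.5) is at least $\sqrt n\,\|C\|_F/(2\chi^{3/2})$, and the denominator is at most $\sqrt n\,(1+20\chi^{3/2}\kappa)$. ∎

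### 3.3 Reaching the floor

For bounded $\kappa$, the matrix $X=0$ already attains the order in Theorem 3.3. For large $\kappa$, the feedback can suppress the output much faster than $A$ acts. This is the familiar cheap control effect [10], and it leads to a matching upper bound.

**Theorem 3.4.** For every $l$ and $\vartheta\ge1$ there are constants $\kappa_0$ and $c$, depending only on $l$ and $\vartheta$, with the following property. Let $A$ be any matrix, let $l\le m$, and suppose
$$\sigma_l(CB)\ge\|B\|_F\|C\|_F/\vartheta,\qquad\kappa\ge\kappa_0.$$
Then $l$ steps of (1.2) with the shifts $\gamma_t=\sigma_{t+1}(CB)$ are well defined, and
$$\operatorname{rank}X_l\le l^2,\qquad\mathscr C(X_l)\succeq0,\qquad\operatorname{tr}\mathscr C(X_l)\le c\,\kappa^{-2}\|C\|_F^2.$$

*Proof.* Divide $B$ and $C$ by their Frobenius norms, and divide $A$ and the shifts by $\|B\|_F\|C\|_F$. This multiplies $X_t$ by $\|B\|_F/\|C\|_F$ and divides $C_t$ by $\|C\|_F$. So we may assume $\|B\|_F=\|C\|_F=1$, $\|A\|=1/\kappa$ and $\gamma_t\in[1/\vartheta,1]$. After a unitary change of output coordinates, $CB(CB)^H=\Sigma^2$ with $\Sigma$ positive diagonal.

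First replace $A$ by $0$. By induction, $X_t=C^HD_tC$ and $C_t=F_tC$ with real diagonal matrices $D_t\succeq0$ and $F_t$. Indeed, this form gives $W_t=-F_t(\Sigma^2D_t+\gamma_tI)^{-1}C$, and then $N_t$ is diagonal. Since $C$ has full row rank, $\mathscr C(X_t)=C_t^HC_t$ means $F_t^2=I-\Sigma^2D_t^2$. Substituting this into (1.2) gives
$$F_{t+1}=F_t(\Sigma^2-\gamma_t^2I)(\Sigma^2+\gamma_t^2I+2\gamma_t\Sigma^2D_t)^{-1}.$$
Each diagonal entry is annihilated by one of the shifts, so $C_l=0$.

Along the way $\|C_t\|\le1$, $\|X_t\|\le\vartheta$ and $\|N_t\|\le1$. Moreover,
$$\|(BB^HX_t+\gamma_tI)^{-1}\|=\gamma_t^{-1}\|I-B(\gamma_tI+B^HX_tB)^{-1}B^HX_t\|\le\vartheta(1+\vartheta^2).$$

Now restore $A$. The map $A\mapsto C_l$ consists of $O(l)$ sums, products, adjoints and inversions. At $A=0$, all their arguments and values have spectral norms bounded in terms of $\vartheta$. Each operation is thus defined and Lipschitz in a neighborhood of its arguments, with radius and constant depending only on $\vartheta$; for inversions this follows from the Neumann series. Composing them gives $\|C_l\|\le c'\|A\|$ for $\|A\|\le1/\kappa_0$, with $c'$ and $\kappa_0$ depending only on $l$ and $\vartheta$. Finally, $\operatorname{tr}\mathscr C(X_l)\le l\|C_l\|^2$. ∎

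Suppose the hypotheses of Theorems 3.3 and 3.4 both hold. By (1.3), $\operatorname{NRes}(X_l)$ is $O(\kappa^{-2})$, and no choice of shifts improves this order during the first $\nu/(2l)$ steps. The constants depend only on $l$, $\chi$ and $\vartheta$.

**Remark 3.1 (discrete time).** Theorem 3.2 also holds for the residual $\mathscr D(X)-X$, where
$$\mathscr D(X)=C^HC+A^HX(I+BB^HX)^{-1}A,$$
if $\Re\lambda_j>\delta/4$ is replaced by $|\lambda_j|>1+\delta/4$. Put $M=(I+B^HXB)^{1/2}$ and $K=M^{-2}B^HXA$. Completing the square gives (3.4) with $w_+=Z(Ax+Bu)$, $w_-=Zx$ and $g=(M(u+Kx),Ex)$. With $\zeta=1/s$, the function $\Phi$ is contractive for $|s|>1$, and $\Phi_{21}(\infty)=M^{-1}$. The zero count and the proof of Theorem 3.2 are otherwise unchanged.

## 4 Symmetric systems

In this section we assume
$$\boxed{A=A^H\quad\text{and}\quad C=B^H.}$$
The eigenvalues may be multiple or clustered, and the modal weights are arbitrary.

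Write $\Im G=(G-G^H)/(2\mathrm i)$. Then $\Im G(z)\preceq0$ for $\Im z>0$, so $\|(I+\mathrm iG(z))^{-1}\|\le1$ there. Put $L=A-\mathrm iBB^H$. One checks that
$$(zI-L)^{-1}B=(zI-A)^{-1}B\,(I+\mathrm iG(z))^{-1}.\tag{4.1}$$
We use the classical characteristic function of $L$ (see [17]),
$$\Theta(z)=(I-\mathrm iG(z))(I+\mathrm iG(z))^{-1}=I-2\mathrm iB^H(zI-L)^{-1}B.$$
It is unitary on $\mathbb R$ and contractive in the upper half-plane, since
$$I-\Theta^H\Theta=4(I+\mathrm iG)^{-H}(-\Im G)(I+\mathrm iG)^{-1}.\tag{4.2}$$
Define
$$J(\eta)=\frac1{4\pi}\int_{\mathbb R}\big(m-\|\Theta(\xi+\mathrm i\eta)\|_F^2\big)\,d\xi,\qquad J_+(\eta)=\frac1{4\pi}[\Theta]_{(0,\infty)}^2.$$
For $m=1$ this reads
$$J(\eta)=\frac1\pi\int_{\mathbb R}\frac{|\Im G(\xi+\mathrm i\eta)|}{|1+\mathrm iG(\xi+\mathrm i\eta)|^2}\,d\xi.\tag{4.3}$$

### 4.1 A lower bound with sharp constants

**Lemma 4.1.**

1. With $\Pi$ the orthogonal projector onto the controllable subspace of $(A,B)$,
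$$\int_{\mathbb R}(\xi I-L)^{-1}BB^H(\xi I-L)^{-H}d\xi=\pi\Pi.$$
2. One has $[\Theta]_{\mathbb R}^2=4\pi J(\eta)$.
3. If $A\succeq0$, then $J(\eta)\le J_+(\eta)+m\eta$.

*Proof.* The controllable subspace reduces both $A$ and $BB^H$, so for item 1 we may assume $\Pi=I$. An eigenvector $v$ of $L$ with a real eigenvalue would satisfy $B^Hv=0$ and be an eigenvector of $A$, contradicting controllability. Hence $-\mathrm iL=-\mathrm iA-BB^H$ is stable. The Lyapunov equation shows that the controllability Gramian of $(-\mathrm iL,B)$ is $I/2$. Plancherel's theorem gives item 1.

The function $\Theta$ is the Poisson integral of its unitary boundary values. Therefore
$$m-\|\Theta(\tau+\mathrm i\eta)\|_F^2=\frac12\iint p_\eta(\tau-\xi)\,p_\eta(\tau-\xi')\,\|\Theta(\xi)-\Theta(\xi')\|_F^2\,d\xi\,d\xi'.$$
Integrating over $\tau$ gives item 2.

For item 3, note that
$$\frac{\Theta(\xi)-\Theta(\xi')}{\xi-\xi'}=2\mathrm iB^H(\xi I-L)^{-1}(\xi'I-L)^{-1}B,$$
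and that $B^H(\xi I-L)^{-1}=(I+\mathrm iG(\xi))^{-1}B^H(\xi I-A)^{-1}$. For $\xi<0$, item 1 thus gives
$$\int_{\mathbb R}\frac{\|\Theta(\xi)-\Theta(\xi')\|_F^2}{(\xi-\xi')^2}\,d\xi'\le-4\pi\operatorname{tr}\big[(I+G^2)^{-1}G'\big](\xi)=-4\pi\frac d{d\xi}\operatorname{tr}\arctan G(\xi).$$
Since $A\succeq0$, the function $G$ is smooth and Hermitian on $(-\infty,0)$, and $G(-\infty)=0$. The right side therefore has integral at most $2\pi^2m$ over $\xi<0$. By symmetry and $p_{2\eta}(\xi)\le2\eta/(\pi\xi^2)$,
$$[\Theta]_{\mathbb R}^2-[\Theta]_{(0,\infty)}^2\le\frac{2\eta}\pi\cdot2\pi^2m=4\pi m\eta.\qquad∎$$

**Theorem 4.1.** For $A=A^H$, $C=B^H$, and all $r\ge0$ and $\eta>0$,
$$\sqrt{J_+(\eta)}\le\sqrt{\varepsilon_r}+\sqrt{r\eta}.\tag{4.4}$$
If $A\succeq0$, then also
$$J(\eta)\le m\eta+\big(\sqrt{\varepsilon_r}+\sqrt{r\eta}\big)^2.\tag{4.5}$$

*Proof.* Take $X,E,\widehat G$ as in Theorem 3.1. On the real axis $G$ is Hermitian, so $(I+\mathrm iG)(I+G^2)^{-1/2}$ is unitary. By (3.3), (4.1) and Lemma 4.1(1),
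$$\int_0^\infty\|P_G-P_{\widehat G}\|_F^2\,d\xi\le2\int_{\mathbb R}\|E(\xi I-L)^{-1}B\|_F^2\,d\xi\le2\pi\|E\|_F^2.$$
The triangle inequality and Lemma 2.1 now give
$$[P_G]_{(0,\infty)}\le\sqrt{2\pi}\,\big(\|E\|_F+\sqrt{r\eta}\big).$$

For real $\xi$, conjugation by the constant unitary matrix $\frac1{\sqrt2}\begin{bmatrix}\mathrm iI&I\\-\mathrm iI&I\end{bmatrix}$ turns $P_{G(\xi)}$ into
$$\frac12\begin{bmatrix}I&\Theta(\xi)^H\\\Theta(\xi)&I\end{bmatrix}.$$
Hence $[P_G]_{(0,\infty)}^2=\frac12[\Theta]_{(0,\infty)}^2=2\pi J_+(\eta)$. Taking the infimum over $X$ and $E$ proves (4.4). Lemma 4.1(3) then gives (4.5). ∎

**Remark 4.1.** Neither term on the right of (4.4) can be multiplied by a constant less than one. Take $n=m=1$ and $B=1$, and let $A\to+\infty$. Then $J_+(\eta)\to\eta/(1+\eta)$, while $\varepsilon_0=1$ and $\varepsilon_1=0$. Now let $\eta\to\infty$ for $r=0$, and $\eta\to0$ for $r=1$.

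**Remark 4.2.** The number $J(\eta)$ is determined by one Lyapunov equation. Lemma 2.1(1) with $f=\Theta-I$, Lemma 4.1 and Plancherel's theorem give
$$J(\eta)=\|B\|_F^2-2\operatorname{tr}(B^HYB),\qquad(\mathrm iL+\eta I)Y+Y(\mathrm iL+\eta I)^H=BB^H.$$

### 4.2 The optimal trade-off

For a converse, we discard those modes of a damped matrix whose eigenvalues are close to the real axis.

**Lemma 4.2.** Let $\Re\alpha>0$. Suppose $A-\mathrm i\alpha BB^H$ has an invariant subspace of codimension $r$, on which its eigenvalues are $z_1,\dots,z_{n-r}$. Then
$$\varepsilon_r\le\frac{10}9\cdot\frac{1+|\alpha|^2}{\Re\alpha}\sum_{j=1}^{n-r}|\Im z_j|.$$

*Proof.* Let $[\,V\ \ U\,]$ be unitary, with $U$ spanning the subspace. Put $A_1=V^HAV$ and $B_1=V^HB$. There is a matrix $Y\succeq0$ with
$$A_1Y+YA_1-YB_1B_1^HY+B_1B_1^H=0.$$
Indeed, the controllable subspace of $(A_1,B_1)$ reduces $A_1$, and the system on it is controllable and observable. Take the stabilizing solution there and extend it by zero.

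Set $X=10\,VYV^H$. Given $x$, put
$$y=V^Hx,\qquad e=B^HUU^Hx,\qquad u=-\mathrm i\alpha e-B_1^HYy.$$
Invariance means $V^HAU=\mathrm i\alpha B_1B^HU$. Hence $V^H(Ax+Bu)=(A_1-B_1B_1^HY)y$, and also $Cx=B_1^Hy+e$. By (3.1),
$$\begin{aligned}x^H\mathscr C(X)x&\le-10\|B_1^Hy\|^2-10\|B_1^HYy\|^2+\|B_1^Hy+e\|^2+\|B_1^HYy+\mathrm i\alpha e\|^2\\&\le\tfrac{10}9(1+|\alpha|^2)\|e\|^2,\end{aligned}$$
where we used $\|a+a'\|^2\le10\|a\|^2+\frac{10}9\|a'\|^2$. Thus
$$\operatorname{tr}\mathscr C(X)_+\le\tfrac{10}9(1+|\alpha|^2)\|B^HU\|_F^2.$$
All $z_j$ lie in the closed lower half-plane. Taking the imaginary part of $\operatorname{tr}U^H(A-\mathrm i\alpha BB^H)U$ gives $\Re\alpha\,\|B^HU\|_F^2=\sum|\Im z_j|$. ∎

We choose $\alpha$ by averaging, as in Frostman's theorem on inner functions [5, Chapter II].

**Theorem 4.2.** For $A=A^H$, $C=B^H$ and every $\eta>0$,
$$\min_r(\varepsilon_r+r\eta)\le7m\,J(\eta).\tag{4.6}$$
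If $A\succeq0$ and $0<\eta\le\sigma_m(B)^2$, then also
$$\min_r(\varepsilon_r+r\eta)\ge\tfrac13J(\eta).\tag{4.7}$$

*Proof.* For $|w|=1/3$, put $\alpha=(1+w)/(1-w)$. Then $\Re\alpha>0$ and $(1+|\alpha|^2)/\Re\alpha=5/2$. Let $z_1,\dots,z_n$ be all the eigenvalues of $A-\mathrm i\alpha BB^H$, and set
$$Q(w)=\sum_{j=1}^n\min(\eta,|\Im z_j|).$$
Apply Lemma 4.2 to the spectral subspace belonging to $|\Im z_j|\le\eta$. This gives
$$\min_r(\varepsilon_r+r\eta)\le\tfrac{25}9Q(w).\tag{4.8}$$

We have $\det(zI-A+\mathrm i\alpha BB^H)=\det(zI-A)\det(I+\mathrm i\alpha G(z))$, and likewise with $-\bar\alpha$ in place of $\alpha$. Moreover,
$$(1-w)(I+\mathrm i\alpha G)=(I-w\Theta)(I+\mathrm iG),\qquad(1-\bar w)(I-\mathrm i\bar\alpha G)=(\Theta-\bar wI)(I+\mathrm iG).$$
So if $\Im z>0$ and $\theta_1,\dots,\theta_m$ are the eigenvalues of $\Theta(z)$, then
$$\sum_{j=1}^n\log\left|\frac{z-z_j}{z-\bar z_j}\right|=\sum_{k=1}^m\log\left|\frac{1-w\theta_k}{\theta_k-\bar w}\right|.\tag{4.9}$$
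Both sides are nonnegative. Since $\int_{\mathbb R}\log\frac{\xi^2+a^2}{\xi^2+b^2}\,d\xi=2\pi(|a|-|b|)$, the integral of the left side over the line $\Im z=\eta$ equals $2\pi Q(w)$.

By Jensen's formula, the mean of the $k$th term on the right over $|w|=1/3$ is
$$-\log\max(|\theta_k|,\tfrac13)\le\tfrac{9\log3}8(1-|\theta_k|^2)\le\tfrac54(1-|\theta_k|^2).$$
The first inequality follows from the convexity of $-\log$ on $[1/9,1]$. Since $\Theta(z)$ is a contraction,
$$1-|\theta_k|^2\le1-|\det\Theta(z)|^2=1-\prod_i\sigma_i(\Theta(z))^2\le m-\|\Theta(z)\|_F^2.$$
By Tonelli's theorem, the mean of $Q(w)$ is at most
$$\frac1{2\pi}\cdot\frac54m\cdot4\pi J(\eta)=\frac52mJ(\eta).$$
Choose $w$ with $Q(w)$ at most this mean. Then (4.8) gives (4.6), because $125/18<7$.

For (4.7), apply (1.4) with the projector onto $\ker X$. This gives $\varepsilon_r\ge\sum_{j>r}\sigma_j(B)^2$, so $\varepsilon_r+r\eta\ge m\eta$ whenever $\eta\le\sigma_m(B)^2$. Now (4.5) yields
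$$J(\eta)\le m\eta+2(\varepsilon_r+r\eta)\le3(\varepsilon_r+r\eta).\qquad∎$$

### 4.3 The large-scale limit

The spectral measure of $(A,B)$ is the matrix measure with mass $B^Hv_iv_i^HB$ at $\lambda_i$, where the $v_i$ are orthonormal eigenvectors.

**Theorem 4.3.** Consider systems $(A_n,B_n,B_n^H)$ with $m$ fixed and $0\preceq A_n\preceq aI$. Suppose their spectral measures converge weakly to $\mu$. Let $\mu'$ be the density of the absolutely continuous part of $\mu$, and put
$$G_\mu(z)=\int\frac{d\mu(\lambda)}{z-\lambda},\qquad J_0=\int_{\mathbb R}\big\|\mu'(\xi)^{1/2}\,(I+\mathrm iG_\mu(\xi+\mathrm i0))^{-1}\big\|_F^2\,d\xi.$$
Then
$$J_0\le\lim_{r\to\infty}\liminf_{n\to\infty}\varepsilon_r^{(n)}\le\lim_{r\to\infty}\limsup_{n\to\infty}\varepsilon_r^{(n)}\le7mJ_0.$$
In particular, these limits vanish if and only if $\mu$ is singular.

*Proof.* The transfer functions converge to $G_\mu$ off the real axis. By (4.2), the integrand defining $J^{(n)}(\eta)$ is at most
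$$\min\big\{m,\ 4\eta\|B_n\|_F^2/\operatorname{dist}(\xi,[0,a])^2\big\},$$
and $\|B_n\|_F$ is bounded. By dominated convergence $J^{(n)}(\eta)\to J_\mu(\eta)$, the same integral formed with $G_\mu$.

For almost every $\xi$, the boundary value $G_\mu(\xi+\mathrm i0)$ exists, is finite, and has imaginary part $-\pi\mu'(\xi)$. Hence (4.2) and dominated convergence give $J_\mu(\eta)\to J_0$ as $\eta\to0$.

For the lower bound, fix $r$ in (4.5), let $n\to\infty$, and then let $\eta\to0$. For the upper bound, fix $\eta$. By (4.6), the minimizing ranks are at most $7mJ^{(n)}(\eta)/\eta$, which is bounded in $n$. Thus $\limsup_n\varepsilon_r^{(n)}\le7mJ_\mu(\eta)$ for all large $r$. Let $\eta\to0$. Finally, $J_0=0$ exactly when $\mu'=0$ almost everywhere. ∎

This parallels a classical fact: a self-adjoint operator is diagonalizable after an arbitrarily small trace-class perturbation exactly when its spectrum is singular [4, 8]. That result is not used in the proof.

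## 5 Examples and discussions

Both examples are analytic. They have real data, symmetric $A$, and $l=m=1$. We take one step of (1.2) with the shift $\gamma=CB>0$.

Suppose $\gamma\to\infty$ while $\|A\|$ and $\|B\|\|C\|/\gamma$ stay bounded, and put $a_0=CAB/\gamma$. Then
$$W_0=-\gamma^{-1}C\big(I+A/\gamma+O(\gamma^{-2})\big),\qquad2N_0=1-a_0/\gamma+O(\gamma^{-2}).$$
Hence, uniformly in $n$,
$$C_1=-\gamma^{-1}C(A-a_0I)+O(\|C\|\gamma^{-2}),\qquad\operatorname{NRes}(X_1)=\|C_1\|^2/\|C\|^2.\tag{5.1}$$

In both examples the eigenvalues are distinct and positive, and all $c_jb_j>0$. For $\gamma>\|A\|$, the feedback $K=B^HX_1$ is a nonzero real multiple of $C(A-\gamma I)^{-1}$. All residues of $1+K(sI-A)^{-1}B$ then have the same sign. So $A-BK$ has an eigenvalue between any two consecutive eigenvalues of $A$, and **at least $n-1$ closed-loop eigenvalues are unstable**.

**Example 5.1 (random inputs and outputs).** Let $A=\operatorname{diag}(1/n,2/n,\dots,1)$. Let the entries of $B$ and $C$ be independent and uniform on $[0,1]$, the distribution used for the random tests in [6]. By the law of large numbers, in probability,
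$$\gamma\sim n/4,\qquad\|C\|^2\sim n/3,\qquad a_0\to\tfrac12,\qquad\|C(A-a_0I)\|^2/\|C\|^2\to\tfrac1{12}.$$
So (5.1) gives $\operatorname{NRes}(X_1)\sim\frac43n^{-2}$. At $n=10^5$ this expression is about $1.3\times10^{-10}$.

The smaller half of the entries of $C$ has sum asymptotic to $n/8$. Theorem 3.2 with $\delta=1/n$, $b=1$ and $\omega=9/2$ gives
$$\frac{\varepsilon_r}{\|C\|^2}\ge(1-o(1))\Big(\frac3{104\,n}\Big)^2\qquad\text{for all }r\le n/2.$$
Rank one therefore attains the optimal order among all ranks up to $n/2$. The relative residual even decreases with $n$, although the number of unstable closed-loop eigenvalues grows.

**Example 5.2 (backward heat chain).** Let $A=\operatorname{tridiag}(-1,2,-1)$, and let $B=C^H$ be $\sqrt\gamma$ times the first coordinate vector. Write $z-2=\zeta+\zeta^{-1}$ with $|\zeta|<1$. Then
$$G(z)=\gamma\zeta\,\frac{1-\zeta^{2n}}{1-\zeta^{2n+2}}.$$

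Fix $\gamma$ and let $r_n=o(n)$. Choose $\eta_n\to0$ such that $n\eta_n\to\infty$ and $r_n\eta_n\to0$. At $z=2+2\cos\phi+\mathrm i\eta_n$, with $0<\phi<\pi$, we have $|\zeta|^{-1}-|\zeta|\ge\eta_n$. Hence $\zeta^n\to0$ and $G(z)\to\gamma e^{-\mathrm i\phi}$. By (4.3), (4.5) and Fatou's lemma,
$$\liminf_{n\to\infty}\frac{\varepsilon_{r_n}}{\|C\|^2}\ge\frac2\pi\int_0^\pi\frac{\sin^2\phi\,d\phi}{1+2\gamma\sin\phi+\gamma^2}\ge\frac1{(1+\gamma)^2}.$$

On the other hand, $a_0=2$, and (5.1) gives $\operatorname{NRes}(X_1)=\gamma^{-2}(1+O(\gamma^{-1}))$ for $n\ge2$. So the leading constant is attained as well. In the limit $n\to\infty$, no positive semi-definite matrix of rank $o(n)$ improves the nuclear-norm residual of the first step by more than a factor $1+O(\gamma^{-1})$.

The examples lead to two observations.

1. With many unstable modes, a small NRes may reflect only the size of $CB$ relative to $A$. It does not certify stabilization.
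2. Stagnation at such a level may be forced by the rank, in which case no shift strategy can remove it.

Neither observation conflicts with the convergence theorem of [6], which concerns $t\to\infty$ at fixed $n$. They suggest an explanation for the Lung2$+$ experiment, but we have not checked our hypotheses for that matrix.

## 6 Conclusion

A positive semi-definite approximate Riccati solution of rank $r$ carries a rational approximant of degree at most $r$ to the transfer function. Many separated, evenly weighted unstable poles therefore force a residual floor that is independent of the algorithm. At high gain, under the condition on $CB$ in Theorem 3.4, a few steps reach its order. For $A\succeq0$ and $C=B^H$, the function $J$ describes the trade-off with rank within a factor $21m$ for $\eta\le\sigma_m(B)^2$.

The lower bounds apply to real and complex matrices and to the full nuclear norm. The upper bounds in Theorem 3.4 and Section 5 control the full residual and give real matrices for real data. Those in Section 4 control only its positive part and may use complex matrices. We do not know the optimal trade-off for the full norm in that generality, or whether the factor $m$ in (4.6) is necessary.

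## Appendix A. Proofs of the preliminary lemmas

*Proof of Lemma 2.1.* Expanding the square gives
$$[f]_{\mathbb R}^2=\|f\|_{L^2}^2-\langle p_{2\eta}*f,f\rangle=\|f\|_{L^2}^2-\|p_\eta*f\|_{L^2}^2.$$
Extending $f$ by zero outside $\Omega$ proves the rest of item 1.

Item 2 uses the standard relation between Dirichlet integrals and Hankel operators of finite rank [15]. Put
$$P=P_{\widehat G},\qquad M=\begin{bmatrix}-I&\widehat G\\\widehat G^H&I\end{bmatrix},\qquad k(\xi,\xi')=\frac{P(\xi)-P(\xi')}{\xi-\xi'}.$$
The integral operator with kernel $k$ on $L^2(\mathbb R;\mathbb C^{l+m})$ is $\pi$ times the commutator of multiplication by $P-\frac12I$ with the Hilbert transform. The Hilbert transform is unitary and $\|P-\frac12I\|=\frac12$. Hence this operator has norm at most $\pi$.

By (2.1),
$$k(\xi,\xi')=-M(\xi)^{-1}\,\frac{M(\xi)-M(\xi')}{\xi-\xi'}\,M(\xi')^{-1}.$$
The resolvent identity gives
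$$\frac{\widehat G(\xi)-\widehat G(\xi')}{\xi-\xi'}=-\widehat C(\xi I-\widehat A)^{-1}(\xi'I-\widehat A)^{-1}\widehat B.$$
So $k(\xi,\xi')=k_1(\xi)k_2(\xi')$ with inner dimension at most $2r$. Bounded functions whose compact support avoids the eigenvalues of $\widehat A$ are thus mapped into one space of dimension at most $2r$. These functions are dense, so the operator has rank at most $2r$. Its Hilbert–Schmidt norm therefore satisfies $\iint\|k\|_F^2\le2\pi^2r$. Since $p_{2\eta}(\xi)\le2\eta/(\pi\xi^2)$,
$$[P]_{\mathbb R}^2\le\frac\eta\pi\cdot2\pi^2r=2\pi r\eta.\qquad∎$$

*Proof of Lemma 2.2.* For $i\ne j$ we have $|s_j-\lambda_i|\ge\frac34|\lambda_j-\lambda_i|$. Let $d_k$ be the distance from a fixed $\lambda_j$ to its $k$th nearest neighbor. The open discs of radius $\delta/2$ around its $k$ nearest neighbors are disjoint and lie in a disc of radius $3d_k/2$. Comparing areas gives $d_k\ge\delta\sqrt k/3$. All absolute row and column sums of $H$ are therefore at most $4\sum_{k<n}k^{-1/2}\le8\sqrt n$. This bounds $\|H\|$.

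Now let the $\lambda_i$ be real. The Montgomery–Vaughan inequality [14] states that, for real points with mutual distances at least $\delta$, the matrix $H^0$ with zero diagonal and entries $\delta/(\lambda_j-\lambda_i)$ has norm at most $\pi$. Moreover,
$$|H_{ji}-H^0_{ji}|\le\frac{\delta^2}{3(\lambda_j-\lambda_i)^2}.$$
The absolute row and column sums of $H-H^0$ are thus at most $\frac23\sum_{k\ge1}k^{-2}=\pi^2/9$. Hence $\|H\|\le\pi+\pi^2/9<9/2$. ∎
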